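# Common Neighbors with Repeated Cleaning Is Consistent Down to Logarithmic Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A cheap way to recommend links for a query node is to collect the nodes that share neighbors with it, and then to "clean" this set by selecting the nodes with many edges into it. Sarkar, Chakrabarti and Bickel proved that this recovers the query node's cluster in a stochastic blockmodel. Their proof needs average degree $d\gg n^{1/3}\log n$, strongly separated clusters, and independent edges for the cleaning step. We show that repeating the same cleaning operation on a single graph, with suitable thresholds, works down to $d$ of order $\log n$, for any fixed number of clusters and any fixed separation. We find the sharp constant at which cleaning converges to the exact cluster, and our number of rounds is asymptotically within a factor of two of the minimum.

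## 1 Introduction

Many tasks on a network start from one node. A recommender system wants a few promising links for a user, and a local clustering method wants that user's whole community. The stochastic blockmodel is the standard setting in which to test methods for both tasks.

Among the cheapest methods are those that only count neighbors. They store a set $S$ of nodes and update it by

$$\mathrm{Clean}(S,s)=\{i: i \text{ has at least } s \text{ neighbors in } S\}.$$

Starting from the query node $q$, one update gives its neighbors. A second gives the nodes with many common neighbors with $q$, and a third is the cleaning step of Sarkar, Chakrabarti and Bickel [1]. Their Theorem 4.2 shows that three updates recover the cluster of $q$ when $n^{1/3}\log n\ll d\ll\sqrt n$. It assumes that the third update uses independent edges. With $K$ clusters, it also assumes that links within a cluster are at least $3(K-1)$ times as likely as links across clusters.

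Spectral methods succeed at logarithmic degree. We ask whether counting and thresholding can do the same, and our answer has four parts.

(a) If $d\ge c_*\log n$ for any constant $c_*>0$, repeated cleaning from $q$ attains precision and recall tending to one. It reuses the same graph in every round and needs no separation condition.

(b) This takes $(1+o(1))\log n/\log d+2$ rounds, and no choice of thresholds can improve the leading term.

(c) Further cleaning converges to exactly the cluster of $q$ once $d$ exceeds an explicit multiple of $\log n$. Below that multiple, the cluster is not a fixed point for any threshold.

(d) With $K$ runs and a voting step, all clusters are recovered down to the information-theoretic limit.

## 2 Related Work

**Counting methods:** Common neighbor counts are also thresholded in [2, 3]. For a fixed number of clusters this requires degree of order at least $\sqrt n$, since otherwise most pairs have no common neighbor. The counting method of [4] is aimed at small communities. PageRank and power iteration [5, 6] use longer walks, but they propagate real-valued scores linearly.

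**Global methods:** The limit for exact recovery is known and is attained by efficient algorithms [7, 8, 9]. Our contribution is to reach this scale with the cleaning operation, starting from one node. Iterated hard-label updates on a single graph are known to work at logarithmic degree when they start from a labeling that is already substantially correct [10, 11]. Our final rounds follow that pattern, with a spectral argument like the one used for majority dynamics on expanders in [12].

**Threshold dynamics:** The closest analyses of very weak starting points concern majority dynamics. Kanoria and Montanari [13] amplify a bias $d^{-\beta}$, for fixed $\beta$, on regular trees. Goel and Sah [14] handle a uniformly random start on random graphs with $d\ge n^{\varepsilon}$. In both cases amplification takes a bounded number of rounds. Dumitriu, Ju and Wang [15] work at logarithmic degree, but resample the graph in each round.

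At logarithmic degree we must amplify a bias smaller than every power of $1/d$, over an unbounded number of synchronous rounds on one graph. To our knowledge this has not been done for a threshold rule. We rely on the freedom to choose thresholds, so we make no claim about majority dynamics itself. We borrow from [13] the idea of studying a subtree under a prescribed trajectory of its parent. The description of labels by copying along tree edges is standard [16].

## 3 Proposed Work

**Model.** As in [1], there are $K\ge2$ clusters $C_1,\dots,C_K$ of size $n\pi$, where $\pi=1/K$ is fixed. Edges are independent, with probability $\alpha$ within clusters and $\gamma$ across them. The ratio $\alpha/\gamma>1$ is fixed, $\alpha\to0$, and the parameters are known. Put

$$d_{\rm in}=n\pi\alpha,\qquad d_{\rm out}=n\pi\gamma,\qquad d=d_{\rm in}+(K-1)d_{\rm out},\qquad \lambda=\frac{d_{\rm in}-d_{\rm out}}{d}\in(0,1).$$

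Throughout, $d\ge c_*\log n$ for a fixed $c_*>0$, and $q\in C_1$. We write w.h.p. for "with probability tending to one". We consider the three problems of [1].

**Problem 1** (Link Prediction). *Find a constant number of members of $C_1$.*

**Problem 2** (Local Cluster Detection). *Find $C_1$ exactly.*

**Problem 3** (Full Cluster Detection). *Find all the clusters exactly.*

### 3.1 Intuition and Result Summary

**Why one cleaning step is not enough.** Suppose $\log n\ll d\ll\sqrt n$, and let $S$ be the nodes having a common neighbor with $q$. Then $|S|=o(n)$, so an average member of $C_1$ has $o(d)$ neighbors in $S$. Each neighbor of $q$ has about $d$ neighbors in $S$, and some neighbors of $q$ lie outside $C_1$. Hence one cleaning step on the same graph fails for every threshold.

**Growth weakens the signal.** After $t$ rounds with threshold 1, the set has about $d^t$ nodes, and its relative bias toward $C_1$ is of order $\lambda^t$. For $d=\Theta(\log n)$, the bias has fallen to $\exp(-\Theta(\log n/\log\log n))$ by the time the set is large.

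**Thresholds restore it.** If a fraction $f$ of the nodes are one neighbor short of the threshold, a round should multiply a small bias by about $\lambda df$. These borderline nodes also create the dependence between rounds, because a single edge can change their fate.

**Dependence.** We track the nodes that have not yet been borderline. In each round we place the threshold so that only a fraction of order $\kappa/d$ of them become borderline, where $\kappa$ is slightly larger than $\log d$. This gains a factor of order $\kappa$ per round and uses up only $o(n)$ nodes in total. The nodes near one threshold also supply enough randomness to ensure that a suitable next threshold exists.

## 4 Main Results

A *schedule* is a sequence of thresholds. It produces sets $S_0=\{q\},S_1,S_2,\dots$ by applying Clean with each threshold in turn, always on the same graph. Let $r$ be the largest integer with $d^r\le nd^{-1/3}$.

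**Definition 4.1** (Degree regimes). *The graph has high degree if $\log d\ge(\log n)^{2/3}$, and then we set $T=1$. Otherwise it has low degree, and we set $T=\lceil r/(\log\log d)^{2/3}\rceil$.*

Both regimes studied in [1] have high degree. Define

$$\tau=\frac{d_{\rm in}-d_{\rm out}}{\log(\alpha/\gamma)},\qquad I_n=d_{\rm in}-\tau+\tau\log\frac{\tau}{d_{\rm in}},\qquad \Phi(S)=\frac{2\,\#\{\text{edges inside }S\}}{\max(|S|,n\pi)^2}.$$

Both $\tau$ and $I_n$ are positive constant multiples of $d$.

---
**Algorithm 1** Growth and amplification

1. Starting from $\{q\}$, apply $r$ rounds with threshold 1.
2. At high degree, the only candidate is the threshold $\lfloor d|S_r|/n\rfloor+1$. At low degree, the candidates are all sequences of $T$ integers in $[1,d^2]$.
3. For each candidate, apply its $T$ rounds to $S_r$. Apply one more round, with the integer threshold in $[1,d^2]$ that brings the size closest to $n\pi$.
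4. Return the resulting set $\hat S$ with the largest $\Phi$.

---
**Algorithm 2** Final cleaning

1. Starting from $\hat S$, repeat $S\leftarrow\mathrm{Clean}(S,\tau)$ until $S$ stops changing.

---

The score $\Phi$ is used only to choose thresholds, so the output always comes from a single schedule. There are at most $d^{2T}=n^{o(1)}$ candidates at low degree. Algorithm 1 therefore takes time $n^{o(1)}$ times the number of edges.

**Theorem 4.1** (Algorithm 1 solves Problem 1 down to logarithmic degree). *W.h.p., $|\hat S\,\triangle\, C_1|=o(n)$. The schedule producing $\hat S$ has at most $(1+o(1))\log n/\log d+2$ rounds. W.h.p., every schedule achieving this accuracy has at least $(1-o(1))\log n/\log d$ rounds.*

*Proof Sketch.* It suffices to reach a set whose density in $C_1$ exceeds its density in every other cluster by much more than $d^{-1/2}$. At high degree, one round after growth does this. At low degree, we approximate all candidate schedules simultaneously by a process on a random tree. We construct good thresholds on the tree as in Section 3.1, and show that $\Phi$ recognizes a successful outcome. Complete proofs of all results are in the supplementary material. $\square$

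A constant number of random members of $\hat S$ thus lie in $C_1$ w.h.p. The next theorem removes the remaining errors.

**Theorem 4.2** (Algorithms 1 and 2 solve Problem 2 at a sharp threshold).

*(i) If $\liminf I_n/\log n>1$, then w.h.p. Algorithm 2 returns exactly $C_1$. It reaches this set within $(2+o(1))\log n/\log d+3$ rounds from $\{q\}$.*

*(ii) If $\limsup I_n/\log n<1$, then w.h.p. $\mathrm{Clean}(C_1,s)\ne C_1$ for every $s$. Hence no schedule converges to $C_1$.*

*Proof Sketch.* In case (i), every node's count into $C_1$ lies on the correct side of $\tau$ by a margin of order $d$. Each round then divides the number of errors by a factor of order $d$. In case (ii), some outsider has at least as many neighbors in $C_1$ as some member. $\square$

Part (ii) arises because Clean counts edges into only one cluster. Comparing counts across clusters removes this obstacle.

**Corollary 4.3** (Voting solves Problem 3). *Run Algorithm 1 $K$ times, each time from a uniformly random node outside the earlier outputs. Then repeatedly reassign all nodes simultaneously, each to the set in which it has the most neighbors. If $\liminf(\sqrt{d_{\rm in}}-\sqrt{d_{\rm out}})^2/\log n>1$, then w.h.p. this reaches the true partition in $O(\log n/\log d)$ voting rounds.*

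This condition is the information-theoretic threshold for exact recovery [7, 8, 9].

## 5 Conclusions

The cleaning operation of [1], repeated on one graph from one node, finds the local cluster all the way down to the threshold at which that cluster stops being a fixed point. The thresholds are explicit at high degree. At low degree they come from a search over $n^{o(1)}$ schedules, and whether a simple fixed rule suffices there remains open. Our results are asymptotic, and we report no experiments.

# Supplementary Material

## A Preliminaries

The positive constants $c,C$ depend only on $K$, $\alpha/\gamma$ and $c_*$, and may change from line to line. By passing to subsequences, we may assume that one degree regime holds for all $n$.

For a set $S$, let $h_S(i)$ be the number of neighbors of $i$ in $S$, and put

$$x_a(S)=\frac{|S\cap C_a|}{n\pi},\qquad \mathrm{gap}(S)=x_1(S)-\max_{a\ne1}x_a(S),$$

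$$\mu_a(S)=\alpha|S\cap C_a|+\gamma|S\setminus C_a|=\lambda d\,x_a(S)+(1-\lambda)d|S|/n.$$

Note that $n\alpha\le Kd$. By a Chernoff bound, w.h.p. all degrees are at most $\Delta=Cd$.

We use two published results. The first is [17, Theorem 5.2]: if edges are independent with probabilities at most $D/n$, where $D\ge c\log n$, then the adjacency matrix satisfies $\|A-EA\|\le C\sqrt D$ w.h.p. Filling in the diagonal of $EA$ changes this norm by at most $\alpha$. So w.h.p.

$$\sum_a\sum_{i\in C_a}\big(h_S(i)-\mu_a(S)\big)^2\le Cd|S|\quad\text{for all sets }S\text{ simultaneously.}\tag{1}$$

The second is from [18]: a sum of independent Bernoulli variables, with parameters at most $\alpha$ and total mean $m$, is within total variation distance $\alpha\min(m,1)$ of $Y_m\sim\mathrm{Poisson}(m)$.

Stirling's formula also gives, for all $\mu>0$ and $\mu\le m\le\mu+\sqrt{1+\mu}$,

$$P(Y_\mu\le\mu)\ge c,\qquad P(Y_\mu>\mu)\ge c\min(\mu,1),\qquad P(Y_m=\lfloor\mu\rfloor)\ge \frac{c}{\sqrt{1+\mu}}.\tag{2}$$

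Let $L_t$ and $B_t$ be the sets of nodes at distance exactly $t$ and at most $t$ from $q$. The following growth estimate is of a standard kind (compare [9]).

**Lemma A.1.** *If $t=t_n\ge0$ satisfies $d^t/n=o(\lambda^t)$, then w.h.p. $|B_{t-1}|\le d^{t-1/2}$, $|L_t|=(1+o(1))d^t$, and*

$$|L_t\cap C_1|-|L_t\cap C_a|=(1+o(1))(\lambda d)^t\qquad(a\ne1).$$

*Proof.* Given the first $u$ layers, the nodes of $C_a\setminus B_u$ join $L_{u+1}$ independently, each with probability between $\mu_a(L_u)-\mu_a(L_u)^2$ and $\mu_a(L_u)$. The conditional mean and variance of $|L_{u+1}|$ are thus at most $d|L_u|$. This gives $E|L_u|\le d^u$ and $E|B_u|^2\le Cd^{2u}$. Since $\mu_a(L_u)\le\alpha|L_u|$,

$$|L_{u+1}\cap C_a|=\lambda d|L_u\cap C_a|+(1-\lambda)\pi d|L_u|+\epsilon_{u,a},\qquad E|\epsilon_{u,a}|\le C\Big(d^{(u+1)/2}+\frac{d^{2u+2}}n\Big).$$

Sum over $a$, or subtract the equations for two clusters, and iterate. In both cases the expected relative error at time $t$ is at most

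$$C\sum_{u=1}^t(\lambda d)^{-u}\Big(d^{u/2}+\frac{d^{2u}}n\Big)=O\Big(d^{-1/2}+\frac{d^t}{n\lambda^t}\Big)=o(1).$$

Markov's inequality gives all three claims. $\square$

**Lemma A.2.** *Assume (1) and $\sqrt d\,\mathrm{gap}(S)\to\infty$. Then the size-matching round in step 3 of Algorithm 1 turns $S$ into a set within $o(n)$ nodes of $C_1$.*

*Proof.* Let $g=\mathrm{gap}(S)$, and consider the threshold $\mu_1(S)-\lambda dg/2\in(0,d]$, rounded up. A misclassified node $i\in C_a$ has $|h_S(i)-\mu_a(S)|\ge\lambda dg/2$. By (1), there are $O(n/(dg^2))=o(n)$ such nodes. The size-matched set therefore has size $n\pi+o(n)$. Sets obtained from different thresholds are nested, so it is also within $o(n)$ nodes of $C_1$. $\square$

## B Proof of Theorem 4.1

The schedule has $r+T+1$ rounds, which gives the stated upper bound. For the lower bound, a threshold $s\le0$ returns all nodes and discards the query, so schedules are understood to have positive thresholds. Then $|S_t|\le\Delta^t$, and reaching size $n\pi/2$ takes $(1-o(1))\log n/\log d$ rounds.

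It remains to prove accuracy. The definition of $r$ gives

$$d^{-1/3}<d^{r+1}/n\le d^{2/3}.\tag{3}$$

### B.1 High degree

Here $r=o(\log d)$, so $\lambda^{r+1}=d^{-o(1)}$ and Lemma A.1 applies with $t=r$. Expose all pairs meeting $B_{r-1}$. They determine $S_r$, and $L_r\subseteq S_r\subseteq B_r$.

Put $\mu=d|S_r|/n=(1+o(1))d^{r+1}/n$. The numbers $\mu_a(L_r)$ have average $\mu(1-O(d^{-1/2}))$, and $\mu_1(L_r)-\mu_a(L_r)=(K+o(1))\lambda^{r+1}\mu$ for $a\ne1$. Hence

$$\mu_1(L_r)\ge\mu+\lambda^{r+1}\mu/2,\qquad \mu_a(L_r)\le\mu\quad(a\ne1).$$

The counts $h_{S_r}(i)$ for $i\notin B_r$ are independent sums of unexposed edges, with mean $\mu_a(L_r)$ when $i\in C_a$. Such a node is selected when its count exceeds $\mu$.

We have $\frac{\partial}{\partial m}P(Y_m>\mu)=P(Y_m=\lfloor\mu\rfloor)$. By (2), for Poisson counts the selection probability in $C_1$ would exceed that in every other cluster by at least $cg$, where

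$$g=\lambda^{r+1}\min(\mu,1)\ge d^{-1/3-o(1)}.$$

There are three errors, and each is $o(g)$.

- Poisson approximation costs $O(\alpha\min(\mu,1))$. Here $\alpha=o(\lambda^{r+1})$, because $\alpha\to0$ if $r=0$ and $\alpha=O(d^{-1/3})$ if $r\ge1$.
- The nodes of $B_r$ form a fraction $O(\mu/d)=O(d^{-1/3}\min(\mu,1))$ of the graph.
- The empirical fractions fluctuate by $O_P(n^{-1/2})$.

Thus $\mathrm{gap}(S_{r+1})\ge d^{-1/3-o(1)}$ w.h.p., and Lemma A.2 finishes this case.

### B.2 Low degree: reduction to a tree

Let $r_0$ be the largest integer with $d^{r_0}\le n^{0.9}$. Put $k=r-r_0$, $L=L_{r_0}$ and $p_a=x_a(L)$. In this regime $r_0,k,T\to\infty$ and $d^k=n^{0.1+o(1)}$, while $d^T$ and $C^r$ are $n^{o(1)}$. Renumber the other clusters so that $p_2\ge\dots\ge p_K$. By Lemma A.1, w.h.p.

$$p_a=(1+o(1))d^{r_0}/n,\qquad p_1-p_2\ge(\lambda d)^{r_0}/n.\tag{4}$$

Consider a random rooted tree in which each node has two independent groups of children:

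- $\mathrm{Poisson}(\lambda d)$ *copying* children, which inherit its label;
- $\mathrm{Poisson}((1-\lambda)d)$ other children, with independent uniform labels.

Each node $v$ also carries an independent uniform variable $U_v\in[0,1]$. Time starts at $-k$, when a node with label $a$ is active if $U_v\le p_a$. Write $\xi_t(v)\in\{0,1\}$ for its state and $h_t(v)$ for its number of active neighbors, including its parent. The update is

$$\xi_{t+1}(v)=\mathbf 1\{h_t(v)\ge s_t\},\qquad\text{with } s_t=1\text{ for }t<0.$$

We omit $v$ for the root, and write $P_a$ for the law when the root has label $a$. Time $t\ge0$ corresponds to round $r+t$ in the graph.

**Lemma B.1.** *W.h.p. the following holds simultaneously for all integer thresholds $s_0,\dots,s_T\in[1,d^2]$ applied after round $r$, all $0\le t\le T+1$, and all $a$:*

$$x_a(S_{r+t})=P_a(\xi_t=1)+O(n^{-1/20}).$$

*Proof.* Let $G$ be the observed graph and $B=B_{r_0-1}$. The pairs meeting $B$ determine $B$ and $L$. Resample these pairs to obtain $G'$. Given $(B,L)$, the graph $G'$ has the original blockmodel law. Let $S'$ be the result of $k$ rounds with threshold 1 from $L$ in $G'$.

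*Step 1: w.h.p. $|S'\triangle S_r|\le n^{0.91}$.* If $w\in S'\setminus S_r$, its walk from $L$ in $G'$ must visit some $v\in B$. If $v$ is at distance $j\le k$ from $L$ in $G'$, then $w$ is within distance $k-j$ of $v$. Counting paths, the expected number of such $v$ is at most $|L||B|(n\alpha)^j/n$. Each accounts for at most $\Delta^{k-j+1}$ nodes $w$. Summing over $j$ gives $n^{0.9+o(1)}$.

Now let $w\in S_r\setminus(S'\cup B\cup L)$, and take a walk of length $r$ from $q$ to $w$ in $G$. Just after its last visit to $B$, it is at some $v\in L$, at a time $u$ with $r_0\le u<r$. The rest of the walk lies in $G'$. If $u-r_0$ were even, crossing one edge back and forth would extend this rest to length $k$, giving $w\in S'$. So $u-r_0$ is odd.

The first $u$ steps, together with a shortest path from $q$ to $v$, therefore contain a cycle. Their union contains that shortest path and a further trail of some length $\ell\le u$, which starts on the path, passes through new nodes, and ends at a node already used. This configuration has $r_0+\ell$ edges and $r_0+\ell-1$ nodes other than $q$. There are $O(r^3)$ possible shapes.

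The expected number of such $v$ is thus $O(r^3)(n\alpha)^{r_0+u}/n$, and each accounts for at most $\Delta^{r-u}$ nodes $w$. The sum over $u$ is again at most $n^{0.9+o(1)}$. Since $|B\cup L|=O(n^{0.9})$, Markov's inequality completes the step.

*Step 2: comparing the two graphs.* Run the same thresholds from $S_r$ in $G$ and from $S'$ in $G'$. For $T+1$ rounds, the runs can differ only within distance $T+1$ of $B\cup(S'\triangle S_r)$ in $G\cup G'$. This region has at most $n^{0.92}$ nodes and does not depend on the thresholds.

*Step 3: comparing $G'$ with the tree.* Condition on $(B,L)$. A node's state in the run on $G'$ is determined by its neighborhood of radius $k+T+1$, with the members of $L$ marked.

Explore these neighborhoods from two independent uniform nodes of $C_a$. Couple them to two independent trees by replacing each Bernoulli edge variable by a Poisson variable with the same mean. The trees have expected size $n^{0.1+o(1)}$, so they exceed $M=n^{1/3}$ nodes with probability $O(n^{-1/5})$. Before that size is reached, a collision or a Bernoulli–Poisson mismatch has probability $O(M^2\alpha+Mn\alpha^2)=O(n^{-1/5})$.

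The active fraction of $C_a$ therefore has mean $P_a(\xi_t=1)+O(n^{-1/5})$ and variance $O(n^{-1/5})$. By Chebyshev's inequality, it deviates from its mean by $n^{-1/20}$ with probability $O(n^{-1/10})$. A union bound over the $n^{o(1)}$ choices of thresholds, $t$ and $a$ finishes the proof. $\square$

Fix a graph satisfying (1), (4) and Lemma B.1. All probabilities in Section B.3 refer to the tree.

Changing the root label changes only the labels joined to the root by copying edges. The update is monotone, so for every schedule

$$P_1(\xi_t=1)\ge P_2(\xi_t=1)\ge\dots\ge P_K(\xi_t=1).\tag{5}$$

From now on, $\xi,h$ refer to root label 2, and $\xi^+,h^+$ to root label 1, on the same tree with the same $U_v$. Then $\xi^+\ge\xi$ everywhere.

By (1), nine tenths of the nodes of $C_2$ have counts into $S_{r+t}$ within $C\sqrt d$ of $\mu_2(S_{r+t})$. Varying $s_t$ in Lemma B.1 transfers this to the tree. For $0\le t\le T$ and any earlier integer thresholds in $[1,d^2]$, there is an interval $J_t\subseteq[0,2d]$ with

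$$|J_t|\le C\sqrt d,\qquad P(h_t\in J_t)\ge4/5.\tag{6}$$

### B.3 Low degree: amplification

Set $\kappa=(\log d)(\log\log d)^{1/3}$. Since $r\log d\le\log n\le d/c_*$,

$$\kappa/\log d\to\infty,\qquad T\kappa/d\to0,\qquad (T\log\kappa)/r\to\infty.\tag{7}$$

Two events express that the root has not been borderline:

$$Q_t=\{\xi_u=0\text{ for all }u\le\min(t,0)\}\cap\{h_u\ne s_u-1\text{ for all }1\le u<t\},$$

$$R_t=Q_t\cap\{h_u\ne s_u-2\text{ for all }1\le u<t\}.$$

Put $f_t(j)=P(R_t,\,h_t=j)$.

The *own process* of a child is the process run on its subtree with the parent removed. We say that a child satisfies an event if its own process does. We use three facts about the edge between a child and the root.

- **(E1)** Adding the edge can only increase states.
- **(E2)** Suppose the child satisfies $Q_t$ and the root is inactive at all times up to $\min(t-1,0)$. Then, through time $t$, the states in the child's subtree agree with its own process.
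- **(E3)** If two separate trees satisfy $Q_t$, joining their roots changes no state through time $t$.

Fact (E1) is monotonicity. Facts (E2) and (E3) follow by induction on the time $u<t$. If $u\le0$, the new neighbor is inactive. If $u\ge1$, it adds at most one to a count that differs from $s_u-1$.

We next describe the children whose state reacts to the root label. For $t>-k$, let

$$D_t^e=Q_{t-1}\cap\{h_{t-1}+e<s_{t-1}\le h^+_{t-1}+e\}.$$

Here $e$ stands for the parent's state at time $t-1$. We allow only $e=0$ when $t\le1$, and $e\in\{0,1\}$ when $t\ge2$. At the initial time, put $D^0_{-k}=\{\xi_{-k}=0,\ \xi^+_{-k}=1\}$ and $\xi_{-k-1}=0$.

The number $N_t^e$ of copying children satisfying $D_t^e$ is Poisson with mean $\lambda dP(D_t^e)$. Let $\nu_t$ be the smallest of these means over the allowed $e$.

**Lemma B.2** (Propagation). *On $Q_t\cap\{\xi_{t-1}=e\}$ we have $h_t^+\ge h_t+N_t^e$. Moreover,*

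$$\nu_{t+1}\ge\frac{\lambda d}4\,\min(\nu_t,1)\,\min_{e}f_t(s_t-1-e),\tag{8}$$

*where $e$ ranges over the values allowed at time $t+1$.*

*Proof.* Let $v$ be a copying child satisfying $D_t^e$, with $t>-k$. By (E2), its count at time $t-1$ in the full tree is its own count plus $e$. So $\xi_t(v)=0$.

Under root label 1, the root's state at time $t-1$ is at least $e$. By (E1), the count of $v$ is then at least its own count plus $e$, so $\xi_t^+(v)=1$. For $t=-k$, both conclusions hold by definition. Since $\xi^+\ge\xi$ for all other children, the first claim follows.

Fix $j$, and let $F=Q_t\cap\{h_t=j<h_t^+\}$. Choose an allowed $e$ such that

$$E=R_t\cap\{h_t=j,\ \xi_{t-1}=e\}$$

has probability at least $f_t(j)/2$. Write $N=N_t^e$. The first claim gives $P(F)\ge P(E,\,N\ge1)$.

Now take a tree in $E$ and attach one more copying child satisfying $D_t^e$. We claim that the new tree lies in $F$. This is immediate for $t=-k$. Otherwise, (E3) shows that no state changes through time $t-1$.

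Among times before $t$, the root's counts are unchanged up to time 0 and rise by at most one afterwards. Because the old tree was in $R_t$, the new tree is in $Q_t$. The old children keep their states at time $t$, and the new child has $\xi_t=0$ and $\xi_t^+=1$. Hence $h_t=j<h_t^+$, as claimed.

By Poisson thinning, $N$ is independent of the tree $\mathcal T'$ obtained by deleting the children it counts. Therefore

$$P(F)\ge P(N=1)P(\mathcal T'\in E)\ge\nu_t\,P(N=0)P(\mathcal T'\in E)=\nu_t\,P(E,\,N=0).$$

Averaging the two bounds gives $P(F)\ge\frac14\min(\nu_t,1)f_t(j)$. Finally, $F\subseteq D_{t+1}^{e'}$ when $j=s_t-1-e'$, which proves (8). $\square$

To use (8), we need two consecutive values of $f_t$ of order $\kappa/d$. The next lemma shows that $f_t$ cannot jump past this level. For $t\ge1$, define

$$m_t=\sum_\omega m_t(\omega),\qquad m_t(\omega)=\min_{x\in\{0,1\}}P\big(Q_t,\ (\xi_u)_{u<t}=\omega,\ \xi_t=x\big).$$

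For a history $\sigma$ through time $t$, let $f_t(j,\sigma)=P\big(R_t,\ h_t=j,\ (\xi_u)_{u\le t}=\sigma\big)$.

**Lemma B.3** (Smoothness). *If $m_t\ge\kappa/(4d)$, then there are numbers $\epsilon_\sigma\ge0$ with $\sum_\sigma\epsilon_\sigma\le d^{-2}$ such that, for all $j$ and $\sigma$,*

$$f_t(j\pm1,\sigma)\ge\tfrac13f_t(j,\sigma)-\epsilon_\sigma.$$

*Proof.* Consider a copying child that satisfies $Q_t$, with own history $\omega$ before time $t$ and own state $x$ at time $t$. Using extra randomness, declare it a *coin* with probability

$$m_t(\omega)\big/P\big(Q_t,\ (\xi_u)_{u<t}=\omega,\ \xi_t=x\big).$$

The numbers of coins of the types $(\omega,x)$ are independent Poisson variables with means $\lambda d\,m_t(\omega)$, and they are independent of the rest of the tree. Their total $N$ has mean $2\lambda dm_t\ge\lambda\kappa/2$.

Let $\mathcal F$ record the rest of the tree, $N$, and the coins' histories before time $t$. Given $\mathcal F$, the coins' own states at time $t$ are independent fair bits.

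Replace each coin by a leaf that replays its own trajectory. By (E2), this changes nothing in the rest of the tree through time $t$, unless the root has already been active at a time at most 0. So it preserves the event $R_t$, and on that event it preserves the root's history and $h_t$.

After the replacement, $\mathcal F$ determines $R_t$, the root's history through time $t$, and the states of the other children at time $t$. Hence, on $R_t$ and given $\mathcal F$, the count $h_t$ is a constant plus a $\mathrm{Binomial}(N,1/2)$ variable.

The mass function $\beta$ of this binomial satisfies

$$\beta(i\pm1)\ge\beta(i)/3-2e^{-N/18}.$$

For $N<3$ this is trivial. For $N\ge3$ it follows from the ratio of binomial coefficients when $N/3\le i\le2N/3$, and from Hoeffding's inequality otherwise. Take expectations on the event that $R_t$ holds with history $\sigma$. The errors sum to at most $2Ee^{-N/18}\le2e^{-c\kappa}\le d^{-2}$, by (7). $\square$

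**Lemma B.4** (Good thresholds exist). *There are integers $s_0,\dots,s_{T-1}\in[1,d^2]$ such that*

$$P_1(\xi_T=1)-P_2(\xi_T=1)\ge c\kappa/\sqrt d.$$

*Proof. Times $t<0$.* The root is active by time 0 only if an initially active node lies within depth $k$. By (4), this has probability $O(d^r/n)=o(1)$. Thus $P(R_0)=1-o(1)$, and $f_t(0)=P(R_{t+1})\ge1/2$ for $t<0$. We have $\nu_{-k}=\lambda d(p_1-p_2)$, so (3), (4) and (8) give

$$\min(\nu_0,1)\ge(\lambda/8)^{r+1}d^{-1/3}.$$

*Time $0$.* The event $R_0$ says that the root is initially inactive and that no child is active in its own process before time 0. On this event, $h_0$ counts the children first active at time 0 in their own process. By thinning, $h_0$ is conditionally Poisson. Call its mean $\mu$.

To estimate $\mu$, suppose all nodes are initially active with the same probability $p=(1+o(1))d^{r_0}/n$. The probability $y_j$ of an initially active node within depth $j$ satisfies

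$$y_0=p,\qquad y_j\le p(1+d+\dots+d^j),\qquad y_{j+1}\ge1-e^{-dy_j}\ge dy_j(1-dy_j).$$

Since $pd^k\to0$, we get $y_k=(1+o(1))d^r/n$ and $y_{k-1}=o(y_k)$. Comparing with $p=p_1$ and $p=p_K$ gives $\mu=(1+o(1))d^{r+1}/n$.

Choose $s_0=\lfloor\mu\rfloor+1$. By (2) and (3), $f_0(s_0-1)\ge cd^{-1/3}$, so (8) gives

$$\nu_1\ge(\lambda/8)^{r+1}.\tag{9}$$

Also $R_1=Q_1=R_0$. Applying (2) to the all-zero history gives $m_1\ge cd^{-1/3}\ge\kappa/(4d)$.

*Times $1\le t\le T-2$.* We maintain the bounds

$$m_t\ge\frac{\kappa}{4d},\qquad P(R_t)\ge P(R_0)-\frac{17(t-1)\kappa}{d}.\tag{10}$$

By (7), the second gives $P(R_t)=1-o(1)$, uniformly in $t$. By (6), some value of $f_t$ is therefore at least $c/\sqrt d\ge\kappa/d$.

Let $j$ be the largest integer with $f_t(j)\ge\kappa/d$, and choose $s_t=j+1$. Since $Eh_t\le d$, Markov's inequality gives $j\le d^2/\kappa$, so $s_t\in[1,d^2]$. We have $f_t(j+1)<\kappa/d$. Lemma B.3, summed over histories, now yields

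$$\frac\kappa d\le f_t(j)\le\frac{4\kappa}d,\qquad \frac{\kappa}{4d}\le f_t(j-1)\le\frac{13\kappa}d.$$

Thus $P(R_t)-P(R_{t+1})=f_t(j)+f_t(j-1)\le17\kappa/d$.

On $R_t$, the counts $j-1$ and $j+1$ both imply $Q_{t+1}$, and they give opposite states at time $t+1$. By Lemma B.3 again,

$$m_{t+1}\ge\sum_\sigma\min\{f_t(j-1,\sigma),\,f_t(j+1,\sigma)\}\ge\frac{\kappa}{3d}-\frac1{d^2}\ge\frac\kappa{4d}.$$

So (10) holds at time $t+1$. Moreover, (8) gives $\nu_{t+1}\ge(\lambda\kappa/16)\min(\nu_t,1)$. By (7),

$$(\lambda\kappa/16)^{T-3}(\lambda/8)^{r+1}\ge1.$$

Together with (9), this gives $\nu_{T-2}\ge1$, and then $\nu_{T-1}\ge\lambda\kappa/16$.

*Time $t=T-1$.* Let $g=\lfloor\lambda\kappa/32\rfloor$. With probability $1-o(1)$, the event $R_t$ holds and both Poisson variables $N_t^0,N_t^1$ are at least $g$. By Lemma B.2 and (6),

$$P(h_t\in J_t,\ h_t^+\ge h_t+g)\ge1/2.$$

On this event, at least $g$ integers $s\in J_t+[1,g]$ satisfy $h_t<s\le h_t^+$. The interval $J_t+[1,g]$ lies in $[1,d^2]$ and contains $O(\sqrt d)$ integers. One of them therefore has $P(h_t<s\le h_t^+)\ge c\kappa/\sqrt d$. Take it as $s_{T-1}$. $\square$

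### B.4 Low degree: selecting a schedule

By Lemmas B.1 and B.4 and by (5), some candidate has

$$\mathrm{gap}(S_{r+T})\ge c\kappa/\sqrt d-O(n^{-1/20})\gg d^{-1/2}.$$

By Lemma A.2, its final set is within $o(n)$ nodes of $C_1$.

For any set $S$, put $M_S=\max(|S|,n\pi)$. Then (1) and the Cauchy–Schwarz inequality give, uniformly in $S$,

$$\Phi(S)=\frac{\gamma|S|^2+(\alpha-\gamma)\sum_a|S\cap C_a|^2}{M_S^2}+o(\alpha)\le\gamma+(\alpha-\gamma)\frac{\max_a|S\cap C_a|}{M_S}+o(\alpha).$$

The good candidate has score $(1+o(1))\alpha$. The maximizer $\hat S$ must therefore satisfy $|\hat S\cap C_a|=(1-o(1))M_{\hat S}$ for some $a$, so it is within $o(n)$ nodes of $C_a$.

Lemma B.1 and (5) show that the final set of every candidate has $x_1\ge x_a-o(1)$. Hence $a=1$, which proves Theorem 4.1. $\square$

## C Proofs of Theorem 4.2 and Corollary 4.3

Let $H(m,x)=m-x+x\log(x/m)$. Then $d_{\rm out}<\tau<d_{\rm in}$ and $H(d_{\rm in},\tau)=H(d_{\rm out},\tau)=I_n$.

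*Proof of Theorem 4.2(i).* By the Chernoff bound, the tail beyond $x$ of a binomial variable with mean $m$ has probability at most $e^{-H(m,x)}$. Moving $x$ from $\tau$ by $\delta d$ changes the exponent by $O(\delta d)$, and $I_n$ is proportional to $d$. For a small fixed $\delta>0$, a union bound therefore gives w.h.p.

$$h_{C_1}(i)>\tau+\delta d\quad(i\in C_1),\qquad h_{C_1}(i)<\tau-\delta d\quad(i\notin C_1).$$

Let $S$ be any set whose error set $W=S\triangle C_1$ has at most $\delta n/(2K)$ nodes. A node misclassified by $\mathrm{Clean}(S,\tau)$ has $h_W(i)\ge\delta d$, whereas $\mu_a(W)\le\alpha|W|\le\delta d/2$. Applying (1) to $W$ shows that at most $C'|W|/d$ nodes are misclassified, where $C'=4C/\delta^2$.

By Theorem 4.1, this applies to $\hat S$ and then to every later set. No errors remain after $\lfloor\log n/\log(d/C')\rfloor+1$ rounds, and $C_1$ is a fixed point. Adding the rounds of Algorithm 1 gives the stated total. $\square$

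*Proof of Theorem 4.2(ii).* We adapt the converse argument of [7]. Here $d=\Theta(\log n)$. By Stirling's formula, each binomial count below takes each of the values $\lfloor\tau\rfloor$ and $\lceil\tau\rceil$ with probability $e^{-I_n}n^{o(1)}\ge n^{-1+\eta}$, for a fixed $\eta>0$.

The counts $h_{C_1}(i)$ for $i\notin C_1$ are independent, so w.h.p. one of them is at least $\tau$.

Fix $Z\subset C_1$ of size $\lfloor n/\log^3n\rfloor$. The counts $h_{C_1\setminus Z}(i)$ for $i\in Z$ are independent with mean $(1-o(1))d_{\rm in}$, so w.h.p. one of them is at most $\tau$. The edges inside $Z$ are independent of these counts. The first such node therefore has a neighbor in $Z$ with probability at most $\alpha|Z|=o(1)$.

Thus w.h.p. some member of $C_1$ has no more neighbors in $C_1$ than some outsider, and no threshold separates them. $\square$

*Proof of Corollary 4.3.* By Theorem 4.1, symmetry and Markov's inequality, w.h.p. Algorithm 1 succeeds from all but $o(n)$ query nodes. Each random query is therefore w.h.p. successful and in a new cluster. After renumbering, the outputs $S^{(1)},\dots,S^{(K)}$ have an error set $W=\bigcup_a(S^{(a)}\triangle C_a)$ of size $o(n)$.

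For $i\in C_a$ and $b\ne a$, the Chernoff bound with parameter $\frac12\log(\alpha/\gamma)$ gives

$$P\big(h_{C_a}(i)-h_{C_b}(i)\le2\delta d\big)\le\exp\Big(-\big(\sqrt{d_{\rm in}}-\sqrt{d_{\rm out}}\big)^2+O(\delta d)+o(1)\Big).$$

For a small fixed $\delta>0$, w.h.p. all these differences exceed $2\delta d$. A node that is assigned wrongly must then have $h_W(i)\ge\delta d$. As in the proof of Theorem 4.2(i), each voting round multiplies $|W|$ by at most $C'/d$. The error set is thus empty after $O(\log n/\log d)$ rounds. $\square$
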